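# VC Dimensions of Principal Component Analysis: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract** Akama, Irie, Kawamura and Uwano showed that the closed neighborhoods of $k$-dimensional affine subspaces of $\mathbb{R}^d$ form a class whose VC dimension lies between $(k+1)(d-k+1)$ and $(8.740\ldots)(k+1)(d-k+1)$. We give a short, self-contained proof of both bounds, with the constant lowered to $8$. Only linear algebra and calculus are used. The main step counts the sign sequences of real polynomials by minimizing one explicit function. It also yields Warren's bound, without the theorems of Milnor–Thom, Sard or Bézout.

**Keywords** VC dimensions · Principal component analysis · Sign sequences · Warren's bound

## 1 Introduction

Principal component analysis fits a $k$-dimensional affine subspace $H$ to a sample of points in $\mathbb{R}^d$, and charges a point $p$ the loss $\operatorname{dist}(p,H)^2$. In Vapnik's theory [11], the sample size needed for a reliable fit is estimated through the VC dimension of the sublevel sets of the loss. We recall the two notions involved.

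**Definition 1.1** A class $\mathcal{C}$ of subsets of $\mathbb{R}^d$ *shatters* a finite set $X$ if each subset of $X$ equals $X\cap B$ for some $B\in\mathcal{C}$. The *VC dimension* $\operatorname{VCdim}(\mathcal{C})$ is the supremum of the sizes of the shattered sets.

**Definition 1.2** For integers $0\le k<d$, the class $\mathcal{C}_k^d$ consists of the *bands* $\{p\in\mathbb{R}^d:\operatorname{dist}(p,H)\le r\}$. Here the *center* $H$ is any $k$-dimensional affine subspace, the *radius* $r$ is any nonnegative number, and the distance is Euclidean.

We prove that, for all $0\le k<d$,

$$(k+1)(d-k+1)\le \operatorname{VCdim}\bigl(\mathcal{C}_k^d\bigr)<8(k+1)(d-k+1). \tag{1}$$

This contains the main theorem of Akama, Irie, Kawamura and Uwano [1], whose upper bound has the constant $8.740\ldots$.

Their upper bound parametrizes bands by manifolds built from orthonormal frames, whose smoothness is checked by a Jacobian computation. It then applies a version of Warren's bound [12] for manifolds, which they derive from Sard's theorem and the Milnor–Thom bound [9]. Feldman, Schmidt and Sohler [5, Sect. 6.2] obtain the order $O(kd)$ more quickly, by describing the distance with $O(kd)$ parameters, but they quote the bound on sign sequences in which the difficulty lies.

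Our proof quotes no such result. In Sect. 3 we bound the number of sign sequences directly: each one is attained at a local minimum of a single function, and these minima solve equations whose solutions are counted by a dimension argument. In Sect. 4 we remove the manifolds by ignoring orthonormality. This wastes few parameters when $k$ is near $0$ or $d$, and for all other $k$ the dimension of the space of quadratic polynomials is already small enough.

The lower bound is proved in [1] by induction on the dimension. In Sect. 2 we verify it in one step on an explicit product of two simplices. A configuration of this kind is stated without proof in [1, Theorem 2.4], and the idea of placing balls of equal radius in widely separated fibers comes from the proof of [1, Theorem 2.2].

Throughout, a number $t$ *has sign* $\sigma\in\{\pm1\}$ if $\sigma t>0$.

## 2 The Lower Bound

Put $l=d-k\ge1$. Let $u_0,\dots,u_k$ be the origin followed by the standard basis of $\mathbb{R}^k$, and define $v_0,\dots,v_l\in\mathbb{R}^l$ likewise. We first shatter the $v_j$ by balls of one fixed radius.

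**Lemma 2.1** *For any $\sigma_0,\dots,\sigma_l\in\{\pm1\}$ there is $c\in\mathbb{R}^l$ such that $l+2-\|v_j-c\|^2$ has sign $\sigma_j$ for every $j$.*

*Proof* Take $c=t(\sigma_1,\dots,\sigma_l)$, where $t>1$ is defined by $lt^2=l+2-\sigma_0$. For $j=0$ the expression equals $\sigma_0$. For $j\ge1$ it equals $2t\sigma_j+\sigma_0-1$, which has sign $\sigma_j$ because $|\sigma_0-1|\le2<2t$. □

**Theorem 2.2** *For large $\lambda$, the class $\mathcal{C}_k^d$ shatters the $(k+1)(d-k+1)$ points $p_{ij}=(\lambda u_i,v_j)\in\mathbb{R}^k\times\mathbb{R}^l$.*

*Proof* Prescribe a sign $\sigma_{ij}$ for each point. For each $i$, apply Lemma 2.1 to $\sigma_{i0},\dots,\sigma_{il}$ to obtain $c_i\in\mathbb{R}^l$. Let $M:\mathbb{R}^k\to\mathbb{R}^l$ be the affine map with $M(u_i)=c_i$ for all $i$, and let $K$ be a Lipschitz constant for $M$. Then

$$H=\{(\lambda u,M(u)):u\in\mathbb{R}^k\}$$

is a $k$-dimensional affine subspace through the points $(\lambda u_i,c_i)$.

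Let $(\lambda u,M(u))$ be the point of $H$ nearest to $p_{ij}$, at distance $\rho$. Then $\|v_j-M(u)\|\le\rho$ and $\|u-u_i\|\le\rho/\lambda$, so

$$\rho\le\|v_j-c_i\|\le\|v_j-M(u)\|+\|M(u)-M(u_i)\|\le(1+K/\lambda)\rho.$$

Hence $\operatorname{dist}(p_{ij},H)\to\|v_j-c_i\|$ as $\lambda\to\infty$. For all large $\lambda$, the band with center $H$ and radius $\sqrt{l+2}$ therefore contains $p_{ij}$ exactly when $\sigma_{ij}=1$. One $\lambda$ serves all the finitely many choices of signs. □

## 3 An Elementary Bound on the Number of Sign Sequences

We call $\sigma\in\{\pm1\}^s$ a *sign sequence* of the real polynomials $f_1,\dots,f_s$ in $m\ge1$ variables if there is $x\in\mathbb{R}^m$ at which each $f_i(x)$ has sign $\sigma_i$.

**Theorem 3.1** *Let $D,b,g$ be positive integers, and let $f_1,\dots,f_s$ be real polynomials of degree at most $D$ in $m$ variables. If $s\le bg$, then they have at most*

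$$2^g(4bD+1)^m$$

*sign sequences.*

We need one standard fact, whose proof we include.

**Lemma 3.2** *If $h_1,\dots,h_m$ are real polynomials in $m$ variables of degree less than $N$, then the system $x_\nu^N=h_\nu(x)$ $(1\le\nu\le m)$ has at most $N^m$ solutions in $\mathbb{R}^m$.*

*Proof* Let $Z$ be any finite set of solutions. Every real function on $Z$ is the restriction of a polynomial, since for $z\in Z$ the polynomial $\prod_{y\in Z\setminus\{z\}}\|x-y\|^2$ vanishes at every point of $Z$ except $z$. A monomial divisible by some $x_\nu^N$ agrees on $Z$ with a polynomial of smaller degree. By induction on the degree, the $N^m$ monomials with all exponents less than $N$ therefore span $\mathbb{R}^Z$. Hence $|Z|\le N^m$. □

*Proof of Theorem 3.1* For each sign sequence $\sigma$, fix a point $w_\sigma$ at which it is attained. After multiplying the $f_i$ by a large positive constant, we may assume that $|f_i(w_\sigma)|\ge1$ for all $i$ and $\sigma$.

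Split the $f_i$ into $g$ groups of size at most $b$, and let $G_j$ be the product of the $j$th group (an empty product is $1$). Put $N=4bD+1$ and

$$\Psi(x)=\sum_{j=1}^g\bigl(\max\{0,\,1-G_j(x)^2\}\bigr)^2+\varepsilon\sum_{\nu=1}^m x_\nu^{N+1}.$$

The first sum vanishes at every $w_\sigma$, so we can fix $\varepsilon>0$ with $\Psi(w_\sigma)<1$ for all $\sigma$. Since $N+1$ is even, all terms are nonnegative and $\Psi(x)\to\infty$ as $\|x\|\to\infty$. Moreover, $\Psi(x)\ge1$ wherever some $f_i$ vanishes.

For each $\sigma$, let $z_\sigma$ minimize $\Psi$ on the closed set $\{x:\sigma_if_i(x)\ge0\text{ for all }i\}$. Then $\Psi(z_\sigma)\le\Psi(w_\sigma)<1$, so $\sigma_if_i(z_\sigma)>0$ for all $i$. Thus the points $z_\sigma$ are distinct, and each is a local minimum of $\Psi$ on $\mathbb{R}^m$.

The function $t\mapsto(\max\{0,t\})^2$ is differentiable, with derivative $2\max\{0,t\}$. Hence $\nabla\Psi(z_\sigma)=0$. With $J=\{j:G_j(z_\sigma)^2<1\}$, this says that $z_\sigma$ solves

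$$x_\nu^N=\frac{4}{\varepsilon(N+1)}\sum_{j\in J}\bigl(1-G_j^2\bigr)\,G_j\,\frac{\partial G_j}{\partial x_\nu}\qquad(1\le\nu\le m). \tag{2}$$

The right-hand sides have degree less than $4bD<N$. There is one system (2) for each of the $2^g$ sets $J\subseteq\{1,\dots,g\}$, and each has at most $N^m$ solutions by Lemma 3.2. So there are at most $2^gN^m$ points $z_\sigma$. □

**Corollary 3.3** *If $s$ real polynomials of degree at most $2$ in $m$ variables have all $2^s$ sign sequences, then $s\le7m$.*

*Proof* Take $D=2$, $b=3$ and $g=\lceil s/3\rceil$ to get $2^s\le2^{(s+2)/3}\,25^m$. This rearranges to $2^{s-1}\le125^m<2^{7m}$. □

Several ingredients of this section have a history. Multiplying polynomials in groups is a device of Alon, Frankl and Rödl [3] and Alon [2], who then apply the Milnor–Thom bound. Adding high pure powers to obtain equations as in Lemma 3.2 is standard in the critical point method [4, Chap. 12]; the preprint [8, Sect. 2.2] minimizes a polynomial perturbed in just this way. The truncated square is the usual penalty for an inequality constraint in optimization. For zero patterns, as opposed to sign sequences, a proof by dimension counting is due to Rónyai, Babai and Ganapathy [10]. What appears to be new is their combination in $\Psi$, which makes topology and general position unnecessary.

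## 4 The Upper Bound

**Theorem 4.1** *For all $0\le k<d$, we have $\operatorname{VCdim}(\mathcal{C}_k^d)<8(k+1)(d-k+1)$.*

Fix a set $\{p_1,\dots,p_s\}$ of $s$ points shattered by $\mathcal{C}_k^d$. Slightly increasing the radius of a band keeps the same points $p_i$ in it and leaves none on its boundary. So every $\sigma\in\{\pm1\}^s$ is the sequence of signs of $\varphi(p_1),\dots,\varphi(p_s)$ for some function of the form

$$\varphi(p)=r^2-\operatorname{dist}(p,H)^2=\beta+\langle y,p\rangle-\|Pp\|^2. \tag{3}$$

Here $P$ is the orthogonal projection onto the $(d-k)$-dimensional linear subspace normal to $H$. The coefficients $\beta\in\mathbb{R}$ and $y\in\mathbb{R}^d$ come from expanding $\operatorname{dist}(p,H)^2=\|P(p-h)\|^2$ for a point $h\in H$.

We bound $s$ in two ways. The first is the classical linearization bound [7, Proposition 10.3.2], also noted in [1].

**Lemma 4.2** *We have $s\le(d+1)(d+2)/2$.*

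*Proof* The polynomials of degree at most $2$ on $\mathbb{R}^d$ form a space of dimension $(d+1)(d+2)/2$. If $s$ were larger, some nonzero $\mu\in\mathbb{R}^s$ would satisfy $\sum_i\mu_i\varphi(p_i)=0$ for all $\varphi$ in this space. Choose $\sigma$ with $\sigma_i\mu_i\ge0$ for all $i$. The corresponding function (3) makes the sum positive, a contradiction. □

The second bound treats the coefficients of $\varphi$ as variables, as in Goldberg and Jerrum [6]. Following [1], we describe $H$ by its normal space or by its direction space, whichever is smaller. Unlike [1], we impose no equations on the variables.

**Lemma 4.3** *With $q=\min\{k,d-k\}$, we have $s\le7\bigl((q+1)d+1\bigr)$.*

*Proof* Let $\beta\in\mathbb{R}$, $y\in\mathbb{R}^d$ and the $q\times d$ matrix $A$ be free variables, $(q+1)d+1$ in all. For $1\le i\le s$, define a polynomial of degree at most $2$ in them by

$$f_i(\beta,y,A)=\begin{cases}\beta+\langle y,p_i\rangle-\|Ap_i\|^2&\text{if } d-k\le k,\\[2pt] \beta+\langle y,p_i\rangle-\|p_i\|^2+\|Ap_i\|^2&\text{if } k<d-k.\end{cases}$$

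(If $k=0$, then $A$ is empty and $\|Ap_i\|=0$.) Given a function (3), take for the rows of $A$ an orthonormal basis of the image of $P$ in the first case, and of the kernel of $P$ in the second. Then $f_i(\beta,y,A)=\varphi(p_i)$ for all $i$. So the $f_i$ have all $2^s$ sign sequences, and Corollary 3.3 applies. □

*Proof of Theorem 4.1* Let $a\le a'$ be the numbers $k+1$ and $d-k+1$ in increasing order, so that $a=q+1$ and $a+a'=d+2$. If $7a\le a'$, then Lemma 4.3 gives

$$s\le 7(ad+1)<7a(a+a')\le8aa'.$$

Otherwise $a+a'<8a$ and $a+a'\le2a'$, so Lemma 4.2 gives

$$s<\tfrac12(a+a')^2<8aa'.\qquad\square$$

Theorems 2.2 and 4.1 together prove (1).

## 5 Discussion and Future Work—Warren's Bound and the Constant

Warren's bound [12, Theorem 3] says that $s\ge m$ real polynomials of degree at most $D\ge1$ in $m$ variables have at most $(4\mathrm{e}Ds/m)^m$ sign sequences. Theorem 3.1 implies it, with the same constant. Indeed, put $t=s/m$. If $1\le t\le4$, then $2^t\le4t$ by convexity, so the trivial bound $2^s$ suffices. If $t>4$, take $g=m$ and $b=\lceil t\rceil$. The bound of Theorem 3.1 is then the $m$th power of

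$$8\lceil t\rceil D+2\le(8t+10)D<10.5\,tD<4\mathrm{e}Dt.$$

We do not recover the version for submanifolds in [1, Theorem 3.1], which the proof of (1) no longer needs.

The constant $8$ was chosen to keep the arithmetic short. Splitting the last proof of Sect. 4 at $a'=13a$ gives $98/13=7.538\ldots$ instead: we have $7a(a+a')\le\frac{98}{13}aa'$ when $a'\ge13a$, and $\frac12(a+a')^2\le\frac{98}{13}aa'$ when $a\le a'\le13a$. Either bound can replace the original one in the eigenvalue estimates of [1, Sect. 5]. We do not know the best constant in (1).
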